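# A short proof of the on–off switching theorem for an $M/M/\infty$ queue

Claude

*Autonomous unpublished manuscript*

#### Abstract

Feinberg and Zhang considered an $M/M/\infty$ queue whose servers are switched on and off together, with linear holding costs, a constant running cost and fixed switching costs. They showed that the average cost is minimized either by keeping the system on or by a policy with two thresholds $M<N$. This paper proves their theorem, including the bound on $N$ and the inequality that separates the two cases, by one explicit verification argument. The proof uses no discounting and no truncation of the state space, and it expresses the optimal cost through the largest of finitely many ratios. A separate application of the same verification lemma solves the discounted problem and recovers their result on Blackwell optimality.

## I. Introduction

Customers arrive at a facility with infinitely many servers in a Poisson stream of rate $\lambda>0$. Their service requirements are independent and exponential with rate $\mu>0$. A controller decides whether the facility is on, in which case everyone present is served, or off, in which case nobody is.

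Each customer present costs $h>0$ per unit time, and running the facility costs $c>0$ per unit time. A start-up costs $s_1\ge0$ and a shut-down costs $s_0\ge0$, with $s=s_0+s_1>0$. A constant idling cost below the running cost can be subtracted from both rates, so we take it to be zero.

The main theorem of Feinberg and Zhang [6] says that the long-run average cost is minimized either by always running the system or by an $(M,N)$-policy. Such a policy shuts the system down when at most $M$ customers are present and starts it when at least $N$ are present. More precisely, let $n=\lfloor c/h\rfloor+1$. Always running the system is optimal if $c\le\lambda s/n+h(n-1)/2$, and otherwise an $(M,N)$-policy with $0\le M<N\le n$ is optimal [6, Corollary 6]. We give a short proof of this statement.

For single-server queues, Heyman [10] proved the optimality of policies that shut down only an empty system, and Sobel [11] studied policies with two thresholds. Browne and Kella [4] found the best $(0,N)$-policy for an infinite-server queue.

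The two proofs of the theorem known to us both start from discounted costs. In [6], the problem is reduced to negative dynamic programming, an auxiliary stopping problem is solved, and the model is replaced with a finite semi-Markov one. A Blackwell optimal policy is then shown to exist, its form is derived from monotonicity properties of passage times, and a Tauberian theorem gives the result. The journal version [7] also passes through negative dynamic programming and the stopping problem. It then lets the discount rate vanish and computes the thresholds by linear programming.

Our proof works with average costs directly. While the system is off, the queue passes through a block of consecutive levels. We assign a gain to each level so that no block gains more than the switching cost $s$. The largest gain available from a given level then supplies a verification function. It is enough that this function satisfy inequalities, which may be strict at states that an optimal policy eventually leaves for good. For this reason no monotonicity or convexity has to be established.

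The general plan of optimizing over two thresholds and then certifying the result against all policies is known from inventory theory; see Zheng [12] and Helmes, Stockbridge and Zhu [9]. Replacing a ratio with a parametrized difference is Dinkelbach's device [5], and maximal block sums are computed as in [1]. The verification lemma is standard, and we include its proof. Our contribution is the choice of verification functions for this queue.

Section II describes the model. Section III contains the whole proof of the main theorem. Section IV, which is not needed for that proof, treats discounted costs and obtains the Blackwell optimality result [6, Theorem 5]. No result of [6] or [7] is used.

## II. Problem Formulation

Let $X(t)$ be the number of customers at time $t$. Let $\delta(t)=1$ if the system is on and $\delta(t)=0$ if it is off. Arrivals have intensity $\lambda$, and departures have intensity $\mu X(t)\delta(t)$. The initial state $x=(i,\delta)$ is the state before any decision at time $0$.

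A policy $\pi$ chooses switching times $0\le\tau_1\le\tau_2\le\cdots$ without knowledge of the future. It may randomize and may depend on the whole past. A switch made at an arrival or departure epoch takes place just after that jump. Since $s>0$, infinitely many switches in a bounded interval have infinite cost, so we consider only policies under which this has probability zero. The optimal policies found below switch only at time $0$ and at jump epochs. They are therefore also optimal in the smaller class considered in [6].

Let $a_k\in\{0,1\}$ be the status after the $k$th switch. The cost incurred in $[0,t]$ is

$$
C(t)=\int_0^t\big(hX(u)+c\,\delta(u)\big)\,du+\sum_{\tau_k\le t}s_{a_k}.
$$

The average cost, and the discounted cost with rate $\alpha>0$, are

$$
v^\pi(x)=\limsup_{t\to\infty}t^{-1}E_x^\pi C(t),\qquad V_\alpha^\pi(x)=E_x^\pi\int_{[0,\infty)}e^{-\alpha t}\,dC(t).
$$

A policy is *average-cost optimal* or *discount-optimal* if it minimizes the corresponding cost for every initial state. It is *Blackwell optimal* if it is discount-optimal for all sufficiently small $\alpha>0$.

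**Definition 1:** For integers $0\le M<N$, the *$(M,N)$-policy* switches a running system off exactly when $X\le M$, and switches an idle system on exactly when $X\ge N$.

**Definition 2:** For an integer $k\ge0$, the *$k$-full-service policy* never switches the system off, and switches an idle system on exactly when $X\ge k$. In particular, the $0$-full-service policy always runs the system.

We write $\rho=\lambda/\mu$ and $n=\lfloor c/h\rfloor+1$, so that $c-hi\ge0$ if and only if $i<n$. Empty sums are zero. The generator of the queue under status $\delta$ is

$$
L_\delta f(i)=\lambda[f(i+1)-f(i)]+\delta i\mu[f(i-1)-f(i)],
$$

where the last term is absent for $i=0$.

## III. Average Cost Criterion

### A. Structure of Average-Cost Optimal Policies

For $i\ge0$, let

$$
m_i=\sum_{k=0}^\infty\frac{\rho^k\,i!}{(i+k)!}.
$$

Then $1\le m_i\le e^\rho$, and shifting the summation index gives

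$$
i\mu(m_{i-1}-1)=\lambda m_i,\qquad i\ge1. \tag{1}
$$

Define

$$
\Gamma(M,N)=\frac{\sum_{k=M}^{N-1}(c-hk)-\lambda s}{\sum_{k=M}^{N-1}m_k},\qquad
\gamma=\max\Big\{0,\ \max_{0\le M<N\le n}\Gamma(M,N)\Big\}. \tag{2}
$$

These quantities have a simple meaning, which the proof does not use. A running system needs mean time $(m_i-1)/\lambda$ to go from $i+1$ customers to $i$. Thus the denominator in (2) is $\lambda$ times the mean cycle length of the $(M,N)$-policy, and $\Gamma(M,N)$ is the rate at which that policy saves money compared with always running the system.

The following is the main theorem.

**Theorem 1:** For every initial state, the minimal average cost is $c+h\rho-\gamma$. Moreover:

(i) If $c\le\lambda s/n+h(n-1)/2$, then $\gamma=0$ and every full-service policy is average-cost optimal.

(ii) If $c>\lambda s/n+h(n-1)/2$, then $\gamma>0$ and the $(M,N)$-policy is average-cost optimal for every pair $0\le M<N\le n$ with $\Gamma(M,N)=\gamma$.

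### B. A Verification Lemma

The proof uses one lemma, and only its case $\alpha=0$. The case $\alpha>0$ is for Section IV.

Given $\alpha\ge0$, a number $v$ and functions $f_0,f_1$ on $\{0,1,\dots\}$, define the running and switching *slacks*

$$
\varepsilon_\delta(i)=hi+c\delta+(L_\delta-\alpha)f_\delta(i)-v,\qquad
\eta_a(i)=s_a+f_a(i)-f_{1-a}(i).
$$

The slack accumulated by time $t$ is

$$
D(t)=\int_0^te^{-\alpha u}\varepsilon_{\delta(u)}(X(u))\,du+\sum_{\tau_k\le t}e^{-\alpha\tau_k}\eta_{a_k}(X(\tau_k)).
$$

**Lemma 3.1:** Suppose that $f_0$ and $f_1$ are bounded below and have bounded increments, and that all slacks are nonnegative. The following hold for every policy $\pi$ and every $x=(i,\delta)$.

(a) If $\alpha=0$, then $v^\pi(x)\ge v$, with equality if $E_x^\pi D(\infty)<\infty$.

(b) If $\alpha>0$, then $V_\alpha^\pi(x)=f_\delta(i)+v/\alpha+E_x^\pi D(\infty)$.

*Proof:* Write $E=E_x^\pi$ and $F(t)=f_{\delta(t)}(X(t))$. Counting arrivals gives $EX(t)\le i+\lambda t$, and $|F(t)|\le B(1+X(t))$ for a constant $B$.

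The jumps of $F$ caused by arrivals and departures are bounded. Their intensity is at most $\lambda+\mu X(t)$, whose mean is bounded on bounded intervals. Hence the sum of these jumps over $[0,t]$, each multiplied by its discount factor, has the same mean as

$$
\int_0^te^{-\alpha u}L_{\delta(u)}f_{\delta(u)}(X(u))\,du.
$$

This is the compensation formula for counting processes [3]. The only other jumps of $F$ occur at switches, and the $k$th of them equals $\eta_{a_k}(X(\tau_k))-s_{a_k}$. Adding the costs to the changes of $e^{-\alpha t}F(t)$, we obtain

$$
E\int_{[0,t]}e^{-\alpha u}\,dC(u)+e^{-\alpha t}EF(t)=f_\delta(i)+v\int_0^te^{-\alpha u}\,du+ED(t), \tag{3}
$$

where both sides may be $+\infty$. If $\alpha>0$, then $e^{-\alpha t}EF(t)\to0$, and (b) follows.

Let $\alpha=0$. For the lower bound we may assume that $v^\pi(x)<\infty$. Then $h\int_0^tEX(u)\,du\le EC(t)=O(t)$, so $EX(t)$ does not tend to infinity. Thus $EF(t)$ is bounded along some sequence $t_j\to\infty$. Dividing (3) by $t_j$ and using $D\ge0$ gives $v^\pi(x)\ge v$.

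If $ED(\infty)<\infty$, then (3) gives $EC(t)\le vt+O(1)$, because $F$ is bounded below. ∎

### C. Proof of Theorem 1

The numerator in (2) is largest for $(M,N)=(0,n)$, where it equals $nc-hn(n-1)/2-\lambda s$. Hence $\gamma=0$ in case (i) and $\gamma>0$ in case (ii).

*Lower bound.* Let $b_k=(c-hk-\gamma m_k)/\lambda$. By the definition of $\gamma$,

$$
\sum_{k=i}^{j-1}b_k\le s,\qquad 0\le i\le j\le n. \tag{4}
$$

Put

$$
d(i)=\max_{i\le j\le n}\ \sum_{k=i}^{j-1}b_k\quad\text{for } i<n,\qquad d(i)=0\quad\text{for } i\ge n.
$$

From (4), and since $b_i<0$ for $i\ge n$, we have

$$
0\le d(i)\le s,\qquad d(i)\ge b_i+d(i+1),\qquad i\ge0. \tag{5}
$$

We apply Lemma 3.1 with $\alpha=0$, $v=c+h\rho-\gamma$ and

$$
f_1(i)=\frac{hi}{\mu}+\frac{\gamma}{\lambda}\sum_{k=0}^{i-1}(m_k-1),\qquad f_0(i)=f_1(i)+s_1-d(i).
$$

Both functions are bounded below and have bounded increments. Substitution, with (1) used in the first line, gives

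$$
\begin{aligned}
\varepsilon_1(i)&=\gamma m_i-\gamma i\mu(m_{i-1}-1)/\lambda=0\quad(i\ge1),\qquad \varepsilon_1(0)=\gamma m_0,\\
\varepsilon_0(i)&=\lambda[d(i)-d(i+1)-b_i],\\
\eta_1(i)&=d(i),\qquad \eta_0(i)=s-d(i).
\end{aligned}
$$

By (5), all slacks are nonnegative. So every policy has average cost at least $v$. It remains to show that $ED(\infty)<\infty$ for the policies named in the theorem.

*Case (i).* Here $\gamma=0$, so $\varepsilon_1\equiv0$. The $k$-full-service policy switches at most once. It is off only while $X<k$, and for a mean time of at most $k/\lambda$. Thus $ED(\infty)<\infty$.

*Case (ii).* If $\Gamma(M,N)=\gamma$, then $\sum_{k=M}^{N-1}b_k=s$. By (5),

$$
s\ge d(M)\ge\sum_{k=M}^{N-1}b_k+d(N)=s+d(N)\ge s.
$$

Equality therefore holds at every step. This means that $\eta_0(M)=0$, $\eta_1(N)=0$, and $\varepsilon_0(i)=0$ for $M\le i<N$. Also $\varepsilon_1(i)=0$ for $i>M$.

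The $(M,N)$-policy is on only when $X>M$ and off only when $X<N$. After time $0$, it switches off only at $M$ and on only at $N$. So slack can arise only from a switch at time $0$ and from an initial idle period with $X<M$. The mean length of that period is at most $M/\lambda$. Thus $ED(\infty)<\infty$. ∎

## IV. Discounted Cost Criterion

A discount-optimal policy must act correctly even in states that it visits only once. For this reason the verification function needs more care than in Section III.

### A. Structure of Discount-Optimal Policies

Fix $\alpha>0$ and let $\beta=\lambda/(\lambda+\alpha)$. Define

$$
r_i=c+\alpha s_1-\frac{h\mu i}{\mu+\alpha},\qquad n_\alpha=\Big\lceil\frac{(\mu+\alpha)(c+\alpha s_1)}{h\mu}\Big\rceil .
$$

The threshold $n_\alpha$ is the one introduced in [6], and $r_i>0$ if and only if $i<n_\alpha$. The weights $m_i$ are replaced with

$$
w_0=e^\rho,\qquad w_i=i\int_0^1z^{i-1}y(z)\,dz\quad(i\ge1),\qquad\text{where } y(z)=(1-z)^{\alpha/\mu}e^{\rho(1-z)}. \tag{6}
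$$

Let

$$
\Gamma_\alpha(M,N)=\frac{\sum_{k=M}^{N-1}\beta^{k-M}r_k-(\lambda+\alpha)s}{\sum_{k=M}^{N-1}\beta^{k-M}w_k},\qquad
\gamma_\alpha=\max\Big\{0,\ \max_{0\le M<N\le n_\alpha}\Gamma_\alpha(M,N)\Big\}.
$$

**Theorem 2:** For every $\alpha>0$ the following statements hold.

(i) If $\gamma_\alpha=0$, the $n_\alpha$-full-service policy is discount-optimal.

(ii) If $\gamma_\alpha>0$, the $(M,N)$-policy is discount-optimal for every pair $0\le M<N\le n_\alpha$ with $\Gamma_\alpha(M,N)=\gamma_\alpha$.

We prove two lemmas first. For a bounded sequence $q$, the unique bounded solution of $(\alpha-L_0)g=q$ is

$$
Gq(i)=\frac1{\lambda+\alpha}\sum_{k\ge i}\beta^{k-i}q_k .
$$

**Lemma 4.1:** The sequence $w$ is positive, bounded and strictly convex. The function $\varphi=Gw$ satisfies $i\mu[\varphi(i-1)-\varphi(i)]=w_i$ for $i\ge1$.

*Proof:* Integration by parts gives $w_i=\int_0^1z^i(-y'(z))\,dz$ for all $i\ge0$, and

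$$
-\mu y'(z)=[\alpha+\lambda(1-z)]\frac{y(z)}{1-z}>0 .
$$

This proves the first assertion. As functions of $i$, we have $(\alpha-L_0)z^i=[\alpha+\lambda(1-z)]z^i$. Therefore

$$
\varphi(i)=\frac1\mu\int_0^1z^i\,\frac{y(z)}{1-z}\,dz,
$$

and the second assertion follows from (6). ∎

Up to a constant factor, $\varphi(i)$ is the classical Laplace transform of the time needed to empty a running system with $i$ customers; see [8]. We do not use this fact.

**Lemma 4.2:** Let $\theta_k$ be nonnegative, nondecreasing, and constant for $k\ge M$. Then $g=G(\theta w)$ satisfies $(\alpha-L_1)g(i)\ge0$ for all $i$, with equality for $i>M$.

*Proof:* For $i=0$ the expression equals $\theta_0w_0\ge0$. For $i\ge1$ it equals $\theta_iw_i-i\mu[g(i-1)-g(i)]$. Since $\theta_{i-1}\le\theta_i$ and $g(i)\ge\theta_i\varphi(i)$,

$$
\begin{aligned}
(\lambda+\alpha)[g(i-1)-g(i)]&=\theta_{i-1}w_{i-1}-\alpha g(i)\\
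&\le\theta_i[w_{i-1}-\alpha\varphi(i)]=(\lambda+\alpha)\,\theta_i[\varphi(i-1)-\varphi(i)],
\end{aligned}
$$

with equality for $i>M$. Now apply Lemma 4.1. ∎

*Proof of Theorem 2:* We use Lemma 3.1(b) with $v=c+h\lambda/(\mu+\alpha)$ and

$$
f_1(i)=\frac{hi}{\mu+\alpha}-g(i),\qquad f_0=f_1+s_1-d,
$$

where the bounded functions $g$ and $d$ are chosen below. The slacks are

$$
\varepsilon_1=(\alpha-L_1)g,\qquad\varepsilon_0=(\alpha-L_0)(g+d)-r,\qquad\eta_1=d,\qquad\eta_0=s-d. \tag{7}
$$

It suffices to make them nonnegative, and zero wherever the proposed policy stays or switches.

In this proof, let $b_k=r_k-\gamma_\alpha w_k$ and $S(i,j)=(\lambda+\alpha)^{-1}\sum_{k=i}^{j-1}\beta^{k-i}b_k$. The definition of $\gamma_\alpha$, together with $b_k\le0$ for $k\ge n_\alpha$, gives $S(i,j)\le s$ for all $0\le i\le j$. Also,

$$
(\lambda+\alpha)S(i,j)=b_i+\lambda S(i+1,j),\qquad i<j. \tag{8}
$$

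(i) Take $g=0$. Let $d(i)=S(i,n_\alpha)$ for $i<n_\alpha$ and $d(i)=0$ otherwise. Here $b=r$, so $0\le d\le s$. By (7) and (8), $\varepsilon_1\equiv0$ and $\varepsilon_0(i)=0$ for $i<n_\alpha$. For $i\ge n_\alpha$ we have $\varepsilon_0(i)=-r_i\ge0$ and $\eta_1(i)=0$. This proves (i).

(ii) Now $S(M,N)=s$. Comparing it with $S(M,N+1)\le s$, and using (8) at $i=M$ and $i=M-1$, we get

$$
b_N\le0,\qquad b_M\ge\alpha s>0,\qquad b_{M-1}\le\alpha s\ \ \text{if } M\ge1. \tag{9}
$$

The sequence $b$ is concave by Lemma 4.1. Hence $b_k\le0$ for all $k\ge N$.

Let $R_k=(r_k-\alpha s)/w_k$. By (9), $R_M\ge\gamma_\alpha>0$. Since $r$ is decreasing, $R_k>0$ for all $k\le M$. If $M\ge1$, then (9) also gives $R_{M-1}\le\gamma_\alpha\le R_M$.

For $1\le k<M$, the sequence $j\mapsto r_j-\alpha s-R_kw_j$ is strictly concave and vanishes at $k$. So it cannot be nonnegative at both $k-1$ and $k+1$. In other words, $R_k\le R_{k+1}$ implies $R_{k-1}<R_k$. Downward induction from $k=M-1$ shows that the sequence

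$$
\theta_k=R_k\quad(k<M),\qquad\theta_k=\gamma_\alpha\quad(k\ge M)
$$

is positive and nondecreasing.

Take $g=G(\theta w)$ and

$$
d(i)=\begin{cases}s,& i\le M,\\ S(i,N),& M\le i\le N,\\ 0,& i\ge N.\end{cases}
$$

Then $d\le s$. Also $d\ge0$, because for $M\le i\le N$ we have $s=S(M,i)+\beta^{i-M}S(i,N)$ and $S(M,i)\le s$. Thus both switching slacks are nonnegative, with $\eta_0(i)=0$ for $i\le M$ and $\eta_1(i)=0$ for $i\ge N$.

By Lemma 4.2, $\varepsilon_1\ge0$, with equality for $i>M$. Finally, (7) and (8) give

$$
\varepsilon_0(i)=\begin{cases}R_iw_i+\alpha s-r_i=0,& i<M,\\ \gamma_\alpha w_i+b_i-r_i=0,& M\le i<N,\\ \gamma_\alpha w_i-r_i=-b_i\ge0,& i\ge N.\end{cases}
$$

So all slacks are nonnegative, and the $(M,N)$-policy accumulates none. ∎

### B. Structure of Blackwell Optimal Policies

The last step is Blackwell's comparison of finitely many functions of the discount rate [2].

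**Corollary 1:** Either the $n$-full-service policy or an $(M,N)$-policy with $0\le M<N\le n$ is Blackwell optimal. The first alternative holds if $c<\lambda s/n+h(n-1)/2$, and the second holds if $c>\lambda s/n+h(n-1)/2$.

*Proof:* As $\alpha\downarrow0$, the quantity $(\mu+\alpha)(c+\alpha s_1)/(h\mu)$ decreases strictly to $c/h$. Hence $n_\alpha=n$ for all small $\alpha>0$.

By (6), each $w_i$ extends to a positive real-analytic function of $\alpha>-\mu$. So the zero function and the finitely many functions $\Gamma_\alpha(M,N)$, $0\le M<N\le n$, are analytic near $\alpha=0$. The difference of any two of them has constant sign, possibly zero, for small $\alpha>0$. Consequently, either $\gamma_\alpha=0$ for all small $\alpha>0$, or one fixed pair satisfies $\Gamma_\alpha(M,N)=\gamma_\alpha>0$ for all small $\alpha>0$. Theorem 2 now gives the first assertion.

At $\alpha=0$, the numerators of the ratios $\Gamma_\alpha$ are those in (2), and the largest of them is $nc-hn(n-1)/2-\lambda s$. If this number is negative, then $\gamma_\alpha=0$ for small $\alpha>0$ by continuity. If it is positive, then $\gamma_\alpha>0$ for small $\alpha>0$. ∎

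## V. Conclusions

For an $M/M/\infty$ queue with linear holding costs, a constant running cost and fixed switching costs, the average-cost theorem of Feinberg and Zhang follows from the recursion (1), the block inequality (4) and a standard verification lemma. The optimal cost is $c+h\rho-\gamma$. When shutting the system down is profitable, optimal thresholds are found by comparing the $n(n+1)/2$ ratios in (2). Convexity enters only in the discounted problem, where the same lemma yields an optimal full-service or $(M,N)$-policy for every discount rate, and hence a Blackwell optimal policy of one of these forms.

## References

[1] J. Bentley, Programming pearls: algorithm design techniques, *Communications of the ACM*, 27, 1984, pp. 865–873.

[2] D. Blackwell, Discrete dynamic programming, *The Annals of Mathematical Statistics*, 33, 1962, pp. 719–726.

[3] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*, Springer, New York, 1981.

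[4] S. Browne and O. Kella, Parallel service with vacations, *Operations Research*, 43, 1995, pp. 870–878.

[5] W. Dinkelbach, On nonlinear fractional programming, *Management Science*, 13, 1967, pp. 492–498.

[6] E. Feinberg and X. Zhang, Switching on and off the full capacity of an $M/M/\infty$ queue, *Proceedings of the 50th IEEE Conference on Decision and Control and European Control Conference*, 2011.

[7] E. Feinberg and X. Zhang, Optimal switching on and off the entire service capacity of a parallel queue, *Probability in the Engineering and Informational Sciences*, 29, 2015, pp. 483–506; arXiv:1308.0039.

[8] F. Guillemin and A. Simonian, Transient characteristics of an $M/M/\infty$ system, *Advances in Applied Probability*, 27, 1995, pp. 862–888.

[9] K.L. Helmes, R.H. Stockbridge and C. Zhu, Continuous inventory models of diffusion type: long-term average cost criterion, *The Annals of Applied Probability*, 27, 2017, pp. 1831–1885; arXiv:1510.06656.

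[10] D.P. Heyman, Optimal operating policies for $M/G/1$ queuing systems, *Operations Research*, 16, 1968, pp. 362–382.

[11] M.J. Sobel, Optimal average-cost policy for a queue with start-up and shut-down costs, *Operations Research*, 17, 1969, pp. 145–162.

[12] Y.-S. Zheng, A simple proof for optimality of $(s,S)$ policies in infinite-horizon inventory systems, *Journal of Applied Probability*, 28, 1991, pp. 802–810.
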